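# PESTO: Strategic Parameter Optimization under Arbitrary Drift — Regret Is Nearly Free, Deployment Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system with competing metrics can do better by sampling its strategic parameter from a mixture than by fixing one value. Ding et al. (2021) proposed to learn this mixture under drift by scoring it on the running average of all past metrics. They claimed regret $O(\sqrt T)$ for their algorithm PASTO. We show that PASTO can suffer regret $T^{3/4-o(1)}$, and so can every algorithm with $\tilde O(\sqrt T)$ regret in the classical adversarial bandit sense.

Square-root regret is nevertheless attainable, by an algorithm that is pessimistic about the past. For $K$ unrelated parameters, a fixed number of metrics and concave Lipschitz utilities, the minimax regret is $\Theta(\sqrt{KT\ln K})$. For every symmetric convex class of response surfaces, one effective dimension determines the regret on the hardest candidate set, up to logarithms. The rate is the same as without drift. The real cost of drift appears at deployment: an experiment with regret $R$ selects its final mixture only as accurately as a randomized test with $R$ samples.

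## 1 Introduction

A recommender ranks items by combining several predicted user responses. The weights, thresholds and quotas in this combination form a *strategic parameter*, which affects $d$ business metrics. Suppose there are $K$ candidate parameters, whose expected metrics are the columns of a matrix $\mu$. Sampling the parameter from a distribution $p$ earns the utility $f(\mu p)$. Ding et al. [1] observed that a mixture can beat every single parameter when $f$ includes guardrails, and confirmed this in production.

They also noted that the metrics change over time. For a sequence $\mu_1,\mu_2,\dots$ they introduced the regret

$$
\mathrm{Reg}_T=\max_{p}\sum_{t=1}^T f(V_tp)-\sum_{t=1}^T f(V_tp_t),\qquad V_t=\frac1t\sum_{s\le t}\mu_s. \tag{1}
$$

We call this the *running-average regret*. It judges the current mixture on all traffic seen so far. This is a natural target, because the delivered utility cannot compete with the best mixture in hindsight under arbitrary drift [4].

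Two guarantees are sought in [1]: regret $O(\sqrt T)$ during the experiment, and a final mixture within $O(1/\sqrt T)$ of optimal. The first is claimed under drift, and the second for fixed metrics. Both proofs use the inequality $\langle a,b\rangle\le\|a\|^2\|b\|^2$, which fails for short vectors. With Cauchy–Schwarz in its place, the regret argument gives $T^{3/4}$, or $T^{2/3}$ after retuning.

We determine which of these goals can be met. Our contributions are as follows.

- **Optimal regret under arbitrary drift.** Our algorithm PESTO has regret $O(\sqrt{KT\ln(Kd)})$. For fixed $d$ this is optimal up to a constant, including the factor $\ln K$ (Theorems 2 and 3).
- **Every symmetric convex class.** When parameters are related, $K$ is replaced by an effective dimension. On the hardest candidate set, stationary instances already match the bound up to logarithms (Theorems 2 and 4).
- **The cost of drift at deployment.** With regret budget $R$ and fixed $d$, the optimal error of the final mixture is $\Theta(\sqrt{K\ln K/R})$. An analogous law holds for every class. So under drift the two goals of [1] are incompatible: regret $\sqrt T$ forces error $T^{-1/4}$. For fixed or seasonal metrics, PESTO meets both (Theorems 1, 3 and 4).
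- **Existing methods do not suffice.** Running-average regret and classical regret can each be of order $\sqrt T$, but their maximum is $\tilde\Omega(T^{2/3})$. PASTO itself can suffer $T^{3/4-o(1)}$ (Theorems 5 and 6).

Section 2 reviews earlier work. Section 3 formulates the problem, Section 4 gives the algorithm, and Section 5 states the results. The proofs are in the appendix.

## 2 Related Work

Bandits with a concave utility of stationary vector rewards were studied by Agrawal and Devanur [2]. Recent work treats general concave functionals [3]. For adversarial rewards, Mannor, Tsitsiklis and Yu [4] proved the impossibility mentioned above. Later work restricts the comparator [5, 6] or pays for the total deviation from stationarity [7]. Our regret bound needs neither device, because (1) changes how the learner is scored. We know of no earlier valid $\sqrt T$ bound for (1).

Running averages of drifting means are standard targets in sequential inference [8] and adversarial best-arm identification [9]. Simchi-Levi and Wang [10] showed that regret $R$ limits the *estimation* of a stationary treatment effect to accuracy $R^{-1/2}$. Our deployment bounds use drift, in the spirit of [9], to turn such an estimation error into a decision error.

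The ingredients of PESTO have precedents:

- Exploration in inverse proportion to estimated gaps appears in [11, 12], and with a log-determinant in [13].
- A pessimistic penalty that is linear in inverse propensities is used for offline learning in [14].
- Cancelling a comparator's variance with a negative regret term appears in [15].
- Linear estimation over convex classes is classical [16].
- Our leverage is a regularized sensitivity [17]. Its link to hard instances parallels the link between disagreement coefficients and star numbers [18].

The new step is to explore through the *pessimistic* objective. Each comparator's past suboptimality then pays for the uncertainty about its past.

## 3 Why Drift Changes the Problem

### 3.1 The Learning Problem

Let $\Delta$ be the simplex over $K\ge2$ candidates. In round $t$, the environment fixes $\mu_t\in[-1,1]^{d\times K}$, which may depend on earlier rounds. The learner chooses $p_t\in\Delta$ and draws $i_t\sim p_t$. It observes $y_t\in[-1,1]^d$, whose conditional mean is column $i_t$ of $\mu_t$.

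Each row of $\mu_t$ belongs to a known class $\mathcal H\subseteq[-1,1]^K$ of response surfaces. The setting of [1] is $\mathcal H=[-1,1]^K$, which we call *unrelated parameters*.

Write $F_t(p)=f(V_tp)$. Besides (1), we study

$$
\mathrm{Gap}_t(u)=\max_pF_t(p)-F_t(u),\qquad \mathrm{Track}_T=\sum_{t\le T}\mathrm{Gap}_t(p_t).
$$

The *deployment error* of a final mixture $u$ is $\mathrm{Gap}_T(u)$.

### 3.2 The Effective Number of Parameters

Let $\|h\|_p^2=\sum_jp(j)h(j)^2$. For $\lambda>0$, define the leverage and the effective dimension by

$$
\ell_{p,\lambda}(i)=\max_{h\in\mathcal H}\frac{h(i)^2}{\lambda+\|h\|_p^2},\qquad 
N(\lambda)=\max\Big\{1,\ \max_{p\in\Delta}\langle p,\ell_{p,\lambda}\rangle\Big\}.
$$

The leverage is large when samples from $p$ say little about parameter $i$. Our upper bounds are expressed through

$$
\varepsilon(n)=\sqrt{\frac{\iota\,N(\iota/n)}{n}},\qquad \iota=\ln(1+2Kd).
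$$

Up to a constant, a well-designed randomized test with $n$ samples achieves accuracy $\varepsilon(n)$. For unrelated parameters, $\ell_{p,\lambda}(i)=1/(\lambda+p(i))$ and $N(\lambda)\le K$.

### 3.3 The Past Cannot Be Measured Again

**An Illustrating Example.** Suppose parameter 2 is clearly worse than parameter 1 early on. A learner with regret $\sqrt T$ tries it about $\sqrt T$ times, and so knows its early average only to within $T^{-1/4}$. Now let drift bring the two running averages within $T^{-1/4}$ of each other. No later sample reveals which is ahead, and a wrong guess costs $T^{3/4}$.

This limits deployment accuracy, but it need not hurt regret. As a *fixed* comparator, parameter 2 has already lost $\Omega(T)$. The learner can therefore settle the doubt in favor of parameter 1. PESTO applies this reasoning to all mixtures at once.

## 4 How to Learn the Mixture under Drift

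Set $\lambda=\iota/T$, $N=N(\lambda)$ and $\eta_t=\sqrt{\iota/(Nt)}$. Write

$$
\ell_t=\ell_{p_t,\lambda},\qquad \bar\ell_t=\frac1t\sum_{s<t}\ell_s .
$$

Appendix B shows that the objects below exist under Assumption 1.

### 4.1 Estimating the Running Average

For each round $s$ and parameter $i$, choose weights $a_{s,i}\in\mathbb R^K$ such that

$$
\|a_{s,i}\|_{p_s}^2\le\ell_s(i),\qquad 
\Big|h(i)-\sum_jp_s(j)a_{s,i}(j)h(j)\Big|\le\sqrt{\lambda\ell_s(i)}\quad\text{for all }h\in\mathcal H. \tag{2}
$$

For unrelated parameters, take $a_{s,i}(j)=\mathbf 1\{j=i\}/(\lambda+p_s(i))$. Let $\hat V_t^\eta$ be the matrix whose column $i$ is

$$
\frac1t\sum_{s<t}\mathrm{clip}_{1/\eta}\big(a_{s,i}(i_s)\,y_s\big),
$$

where each coordinate is clipped to $[-1/\eta,1/\eta]$.

### 4.2 Pessimism about the Past, Coverage of the Present

We penalize mixtures whose past was poorly observed:

$$
\Phi_t(p)=f(\hat V_t^{\eta_t}p)-2\eta_t\langle p,\bar\ell_t\rangle .
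$$

We then choose $q_t$ to be optimal for $\Phi_t$ plus a bonus for whatever $q_t$ itself covers poorly:

$$
q_t\in\arg\max_{p\in\Delta}\big\{\Phi_t(p)+48\eta_t\langle p,\ell_{q_t,\lambda}\rangle\big\}. \tag{3}
$$

For unrelated parameters, first-order optimality shows that (3) is solved by maximizing the concave function $\Phi_t(p)+48\eta_t\sum_i\ln(\lambda+p(i))$.

### 4.3 Overall Algorithm

An optional budget $n$ buys extra exploration for the deployment decision. For $n>0$, let $\rho\in\Delta$ satisfy $\max_i\ell_{\rho,\iota/n}(i)\le N(\iota/n)$, and define

$$
\hat p_t\in\arg\max_pf(\hat V_t^{\eta_t'}p),\qquad \eta_t'=\sqrt{\frac{\iota n}{N(\iota/n)\,Tt}}.
$$

> **Algorithm 1: PEssimistic STrategic parameter Optimization (PESTO)**
>
> **Require:** horizon $T$ and budget $n\in[0,T/2]$. Set $\alpha=n/T$.
>
> For $t=1,\dots,T$:
> 1. Form $\Phi_t$ and find $q_t$ satisfying (3).
> 2. Set $p_t=(1-\alpha)q_t+\alpha\rho$.
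> 3. Draw $i_t\sim p_t$ and observe $y_t$.
>
> **Return** $\hat p_T$ if $n>0$, and $p_T$ otherwise.

## 5 Theoretical Analysis

The following assumption holds throughout. It places no limit on the drift.

**Assumption 1.**
- The utility $f:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz in $\|\cdot\|_\infty$.
- The class $\mathcal H$ is compact, convex and symmetric about zero.

### 5.1 Convergence Analysis

**Theorem 1 (Convergence of Algorithm 1).**

(a) *For $n>0$ and arbitrary drift, $\mathbb E\,\mathrm{Gap}_T(\hat p_T)\le9\varepsilon(n)$.*

(b) *Let $n=0$. Suppose that, for a fixed matrix $\mu$, every entry of $\sum_{s\le t}(\mu_s-\mu)$ lies in $[-D,D]$ for all $t$. Then for every $t\le T$,*

$$
\max_pf(\mu p)-\mathbb Ef(\mu p_t)\le71\sqrt{\iota N/t}+4D/t .
$$

(c) *In the setting of (b), update $p_t$ only when $t$ is a power of two. Then the delivered utility satisfies*

$$
\max_pf(\mu p)-\mathbb Ef\Big(\frac1T\sum_t\mu_tp_t\Big)=O\Big(\varepsilon(T)+\frac{D\ln T}{T}\Big).
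$$

The algorithm does not need to know $D$. Fixed metrics have $D=0$, and metrics with period $W$ have $D\le2W$.

### 5.2 Regret Analysis

**Theorem 2 (Regret of Algorithm 1).** *Under arbitrary, possibly adaptive, drift,*

$$
\mathbb E\,\mathrm{Reg}_T\le106\,T\varepsilon(T)+2n .
$$

*If instead $n>0$ and $q_t$ is replaced by $\hat p_t$, then $\mathbb E\,\mathrm{Track}_T\le2n+18\,T\varepsilon(n)$.*

For unrelated parameters and $n=0$, the regret is at most $106\sqrt{KT\ln(1+2Kd)}$.

Now take any $R$ with $212\,T\varepsilon(T)\le R\le T$, and set $n=R/4$. Since $N(\cdot)$ is nonincreasing, $\varepsilon(R/4)\le2\varepsilon(R)$. PESTO then has regret at most $R$ and deployment error at most $18\varepsilon(R)$.

### 5.3 Matching Lower Bounds

From here on, $T$ is a multiple of 4 and $c>0$ is a universal constant. All hard instances have $d=1$ and are fixed before play.

**Theorem 3 (Unrelated parameters).** *Let $K\ge33$ and $T,R\ge K\ln K$.*

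(a) *For $f(y)=\min\{y,0\}$, every learner has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{KT\ln K}$ on some instance.*

(b) *Let $f(y)=y$. Suppose a learner has $\mathbb E\,\mathrm{Reg}_T\le R$ on all stationary instances. Then its worst-case expected deployment error is at least $c\sqrt{K\ln K/R}$, and its worst-case $\mathbb E\,\mathrm{Track}_T$ is at least $cT\sqrt{K\ln K/R}$.*

For fixed $d$, these bounds match Theorems 1 and 2 up to constants. Since $\mathrm{Reg}_T\le\mathrm{Track}_T$, they also show that the minimax tracking regret is $\Theta((K\ln K)^{1/3}T^{2/3})$.

**Theorem 4 (Every class).** *Let $f(y)=y$ and $n\ge3$. Suppose that $M:=(N(1/n)-1)/\ln n\ge64$. There is a subset $A$ of the candidates with the following properties.*

(a) *If $n=T$, every learner with candidate set $A$ has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{MT}$ on some stationary instance.*

(b) *Add to $A$ one control parameter whose metric is unrestricted in $[-1,1]$. Suppose a learner has $\mathbb E\,\mathrm{Reg}_T\le n$ on all stationary instances. Then its worst-case expected deployment error is at least $c\sqrt{M/n}$, and its worst-case $\mathbb E\,\mathrm{Track}_T$ is at least $cT\sqrt{M/n}$.*

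Passing to a subset cannot increase $N$, and the control adds at most one. Moreover, $\varepsilon(n)\le\sqrt{2\iota\ln n}\,\sqrt{M/n}$. So our upper bounds are tight up to logarithms on the hardest candidate set. When $M<64$, the effective dimension is itself logarithmic.

### 5.4 Why Existing Algorithms Do Not Suffice

Take $K=2$ unrelated parameters and $f(y)=y$. The *classical* regret [19] is $\max_i\sum_t\mu_t(i)-\mathbb E\sum_t\mu_tp_t$.

**Theorem 5 (The two regrets conflict).** *Suppose a learner has expected running-average regret at most $R$ and classical regret at most $R'$ on every instance, where $R,R'\ge1$. For large $T$,*

$$
\max\{R,R'\}\sqrt{\min\{R,R'\}}\ \ge\ cT/\ln^2T .
$$

In particular, classical regret $\tilde O(\sqrt T)$ forces running-average regret $\tilde\Omega(T^{3/4})$.

**Theorem 6 (PASTO).** *Fix $G\ge2$ and $b<3/4$. Run PASTO with step size $1/\sqrt T$ and exploration rate $\epsilon_t=\min\{1,G/\sqrt t\}$, as prescribed in [1]. For all large $T$, some instance has $\mathbb E\,\mathrm{Reg}_T\ge T^b$. This remains true if the gradient estimates are clipped at $G$ to enforce the boundedness assumed in [1].*

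## 6 Conclusion

Under running-average regret, a mixture of strategic parameters can be learned under arbitrary drift at nearly the stationary rate. The accuracy of the deployed mixture, however, is governed by the regret spent and not by the length of the experiment.

Three limits remain. For general classes, the lower bounds concern the hardest candidate set and leave a logarithmic gap. We do not claim that (3) can be solved efficiently for every class. Finally, (1) is a retrospective score, and our guarantee on delivered utility needs the condition of Theorem 1(b).

## References

[1] W. Ding, H. Tang, J. Feng, et al. PASTO: Strategic parameter optimization in recommendation systems – probabilistic is better than deterministic. arXiv:2108.09076, 2021.

[2] S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[3] M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.

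[4] S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.

[5] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. ICML, 2019.

[6] M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[7] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

[8] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.

[9] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.

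[10] D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. AISTATS, 2023.

[11] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[12] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.

[13] D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[14] L. Wang, A. Krishnamurthy and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. AISTATS, 2024.

[15] C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

[16] D. Donoho. Statistical estimation and optimal recovery. Annals of Statistics, 1994.

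[17] M. Langberg and L. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[18] D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

## Appendix A. Extension to Continuous Parameter Spaces

Take a $1/T$-net of the parameter space in the metric $\sup_{h\in\mathcal H}|h(\beta)-h(\beta')|$. Moving a mixture onto the net changes each $F_t$ by at most $1/T$. The size of the net enters the bounds through $\iota$. It remains to bound $N$.

**Linear and kernel classes.** Let $\mathcal H=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|_2\le1\}$ with $\|\phi\|_2\le1$, and put $\Sigma_p=\sum_ip(i)\phi(i)\phi(i)^\top$. Then

$$
\ell_{p,\lambda}(i)=\phi(i)^\top(\Sigma_p+\lambda I)^{-1}\phi(i).
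$$

So $N$ is the usual worst-case effective dimension, and it is at most the number $r$ of features. Step (3) is solved by maximizing the concave function $\Phi_t(p)+48\eta_t\ln\det(I+\Sigma_p/\lambda)$.

**Lipschitz classes.** Let $\mathcal H$ consist of the functions $[0,1]^m\to[-1,1]$ that are 1-Lipschitz in $\|\cdot\|_\infty$. Partition the domain into cubes of side $1/k$. For $i$ in a cube $Q$ with $p(Q)>0$, we have $h(i)^2\le2\|h\|_p^2/p(Q)+2/k^2$. Hence $N(\lambda)\le2k^m+2/(k^2\lambda)$. The best $k$ gives $N(\lambda)=O_m(\lambda^{-m/(m+2)})$ for $\lambda\le1$.

Omitting factors of $\iota$, Theorems 1 and 2 give the following rates.

| Class | Regret | Deployment error at budget $R$ | Tracking regret |
|---|---|---|---|
| $K$ unrelated parameters | $\sqrt{KT}$ | $\sqrt{K/R}$ | $K^{1/3}T^{2/3}$ |
| Linear in $r$ features | $\sqrt{rT}$ | $\sqrt{r/R}$ | $r^{1/3}T^{2/3}$ |
| Lipschitz on $[0,1]^m$ | $T^{(m+1)/(m+2)}$ | $R^{-1/(m+2)}$ | $T^{(m+2)/(m+3)}$ |

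## Appendix B. Lemmas for Theorems 1 and 2

**Lemma 7.** *Weights satisfying (2) exist.*

*Proof.* Write $p=p_s$ and $\ell=\ell_s(i)$. Let $a$ range over the vectors supported on the support of $p$ with $\|a\|_p\le\sqrt\ell$. This set and $\mathcal H$ are compact and convex. By the minimax theorem,

$$
\min_a\max_h\Big[h(i)-\sum_jp(j)a(j)h(j)\Big]=\max_h\big[h(i)-\sqrt\ell\,\|h\|_p\big].
$$

The right side is at most $\sqrt{\lambda\ell}$, because $h(i)\le\sqrt{\ell(\lambda+\|h\|_p^2)}$. Symmetry of $\mathcal H$ gives the absolute value in (2). ∎

**Lemma 8.** *For every continuous concave $\Phi$ on $\Delta$ and all $\gamma,\lambda>0$, some $q$ maximizes $p\mapsto\Phi(p)+\gamma\langle p,\ell_{q,\lambda}\rangle$. Any such $q$ satisfies*

$$
\Phi(p)-\Phi(q)\le\gamma N(\lambda)-\gamma\langle p,\ell_{q,\lambda}\rangle\qquad\text{for all }p\in\Delta.
$$

*Proof.* The leverage is continuous in $q$, because $\mathcal H$ is compact. So the map sending $q$ to the set of maximizers has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. The inequality follows from $\langle q,\ell_{q,\lambda}\rangle\le N(\lambda)$. ∎

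This provides $q_t$. With $\Phi=0$ and $\lambda=\iota/n$, it also provides $\rho$, as in the Kiefer–Wolfowitz theorem.

**Lemma 9.** *Fix $t\le T$ and $\eta>0$. For any rule that chooses the $p_s$, there is a random variable $Z\ge0$ with $\mathbb EZ\le\iota$ such that, for all $p\in\Delta$,*

$$
\|(\hat V_t^\eta-V_t)p\|_\infty\le2\eta\langle p,\bar\ell_t\rangle+\frac{Z+\iota/2}{\eta t}+\frac1t .
$$

*Proof.* Fix a parameter $i$ and a metric. Let $z_s$ be that coordinate of $a_{s,i}(i_s)y_s$, let $\tilde z_s$ be its clipped value, and let $m_s$ be the corresponding entry of $\mu_s$. Write $\mathbb E_s$ for expectation given everything before the draw of $i_s$. By (2),

$$
\mathbb E_sz_s^2\le\ell_s(i),\qquad|\mathbb E_sz_s-m_s|\le\sqrt{\lambda\ell_s(i)}\le\frac{\eta\ell_s(i)}2+\frac\lambda{2\eta}.
$$

Also $|z_s-\tilde z_s|\le\eta z_s^2/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_se^{\pm\eta\tilde z_s}\le\exp\big(\pm\eta m_s+2\eta^2\ell_s(i)+\lambda/2\big).
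$$

Therefore

$$
W=\exp\sum_{s<t}\big[\pm\eta(\tilde z_s-m_s)-2\eta^2\ell_s(i)-\lambda/2\big]
$$

has mean at most 1. Put $Z=\ln(1+\sum W)$, summing over the $2Kd$ choices of sign, parameter and metric. Jensen's inequality gives $\mathbb EZ\le\iota$.

Divide the inequality $\ln W\le Z$ by $\eta t$, and use $\lambda t\le\iota$. The omitted round $t$ contributes at most $1/t$. This proves the claim for each column, and averaging over $i\sim p$ proves it for $p$. ∎

Put $e_t=\sqrt{\iota N/t}$. Then $e_t=\eta_tN=\iota/(\eta_tt)\ge1/t$.

**Lemma 10.** *In every round in which $q_t$ satisfies (3), there is a random variable $X_t$ with $\mathbb EX_t\le53e_t$ such that, for all $p\in\Delta$,*

$$
F_t(p)-F_t(p_t)\le X_t+2\alpha+4\eta_t\langle p,\bar\ell_t\rangle-24\eta_t\langle p,\ell_t\rangle. \tag{4}
$$

*Proof.* Apply Lemma 9 with $\eta=\eta_t$, and let $\xi_t$ be the sum of the last two terms in its bound. Then $\mathbb E\xi_t\le2.5e_t$. Since $f$ is 1-Lipschitz,

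$$
\Phi_t(p)-\xi_t\le F_t(p)\le\Phi_t(p)+4\eta_t\langle p,\bar\ell_t\rangle+\xi_t .
$$

Use the upper bound at $p$, the lower bound at $q_t$, and Lemma 8. This gives

$$
F_t(p)-F_t(q_t)\le48e_t+2\xi_t+4\eta_t\langle p,\bar\ell_t\rangle-48\eta_t\langle p,\ell_{q_t,\lambda}\rangle .
$$

Since $p_t\ge q_t/2$, we have $\ell_t\le2\ell_{q_t,\lambda}$. Also $F_t(q_t)-F_t(p_t)\le2\alpha$. Take $X_t=48e_t+2\xi_t$. ∎

Because of pessimism, (4) contains no term for how poorly the learner's own mixture was observed in the past.

## Appendix C. Proof of Theorem 2

Sum (4) over $t$ for a fixed $p$. The coefficient of the nonnegative quantity $\langle p,\ell_s\rangle$ is

$$
4\sum_{t>s}\frac{\eta_t}{t}-24\eta_s\le8\eta_s-24\eta_s<0 .
$$

So $\mathrm{Reg}_T\le\sum_tX_t+2n$ on every sample path. Taking expectations gives $\mathbb E\,\mathrm{Reg}_T\le106\sqrt{\iota NT}+2n$, which is the first claim.

Now let $n>0$. Whatever $q_s$ is, we have $p_s\ge\alpha\rho$ and $\lambda=\alpha\cdot\iota/n$. Hence $\ell_s(i)\le N(\iota/n)/\alpha$ for all $i$. Lemma 9 with $\eta=\eta_t'$ gives

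$$
\mathbb E\max_p\|(\hat V_t^{\eta_t'}-V_t)p\|_\infty\le4.5\,\varepsilon(n)\sqrt{T/t}.
$$

Since $\hat p_t$ maximizes the estimated utility,

$$
\mathbb E\,\mathrm{Gap}_t(\hat p_t)\le9\,\varepsilon(n)\sqrt{T/t}. \tag{5}
$$

Sum (5) over $t$ and add $2\alpha$ per round to obtain the tracking bound. ∎

## Appendix D. Proof of Theorem 1

Part (a) is (5) with $t=T$.

For (b) and (c), let $p^*$ maximize $f(\mu p)$, and define

$$
g_t=f(\mu p^*)-\mathbb Ef(\mu p_t)\ge0,\qquad v_t=\mathbb E\langle p^*,\ell_t\rangle,\qquad\bar v_t=\frac1t\sum_{s<t}v_s .
$$

We have $|F_t(p)-f(\mu p)|\le D/t$ for all $p$. So at each update time, (4) gives

$$
g_t+24\eta_tv_t\le53e_t+2D/t+4\eta_t\bar v_t. \tag{6}
$$

Set $a=53N/24$ and $b=D/(12\eta_1)$. Then (6) implies $v_t\le a+b/\sqrt t+\bar v_t/6$.

We show by induction that $v_s\le2a+3b/\sqrt s$ under either update schedule. Suppose this holds before an update time $t$. Then $\bar v_t\le2a+6b/\sqrt t$, and so $v_t\le2a+2b/\sqrt t$. The mixture is kept only in rounds $s<2t$, where $2/\sqrt t\le3/\sqrt s$. This completes the induction.

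Substituting the bound on $\bar v_t$ into (6) gives $g_t\le71e_t+4D/t$ at update times. This proves (b).

Under the schedule of (c), it follows that $\sum_tg_t=O(T\varepsilon(T)+D\ln T)$. The mixture is constant on each of at most $1+\log_2T$ intervals, so

$$
\Big\|\sum_t(\mu_t-\mu)p_t\Big\|_\infty\le2D(1+\log_2T).
$$

The Lipschitz property and concavity of $f$ now give (c). ∎

## Appendix E. Proof of Theorem 3

Unless stated otherwise, observations in the lower bounds take values $\pm1$. For two such variables with means $u$ and $v$, the $\chi^2$ bound gives

$$
\mathrm{kl}(u\|v)\le\frac{(u-v)^2}{1-v^2}. \tag{7}
$$

**Construction.** Let $\tau=T/4$, and take $k\in\{K-1,K\}$ test parameters. Draw a uniform subset $S$ of them of size $m=\lceil k/2\rceil$. Draw $I$ uniformly from $S$, and put $S'=S\setminus\{I\}$. Given $n\ge K\ln K$, set

$$
\delta=\sqrt{\frac{k\ln(k/2)}{8n}}\le\frac12 .
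$$

The test parameters have the following means.

- In the first quarter, the mean is $\delta$ on $S$ and 0 elsewhere.
- In the second quarter, it is $-\delta$ on $S'$ and 0 elsewhere.
- In the second half, all have the same constant mean.

From time $T/2$ on, $I$ leads every other test parameter by $\delta\tau/t\ge\delta/4$ in running average.

**Identification.** Suppose that, for every $S$, the test parameters are pulled at most $n$ times in expectation during the first quarter. Given $S$, that quarter is independent of $I$. So $I$ is pulled at most $n/m$ times in expectation during it.

Let $Q_{S'}$ be the law of the experiment when $I$ has mean 0 in the first quarter too. This law depends only on $S'$. By the chain rule and (7),

$$
\mathbb E\,\mathrm{KL}(P_{S',I}\|Q_{S'})\le\delta^2n/m\le\tfrac14\ln(k/2).
$$

Given $S'$, the index $I$ is uniform on at least $k/2\ge16$ values. Let $u$ be any mixture computed from the data. Fano's inequality, applied to a draw from $u$, gives

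$$
\mathbb E\,u(I)\le\frac14+\frac{\ln2}{\ln(k/2)}\le\frac12. \tag{8}
$$

**(a)** Take $k=K$, $n=T$, and mean $-1$ in the second half. Until $T/2$, all running averages are nonnegative, so $F_t\equiv0$. Afterwards $I$ is optimal. For $t>3\tau$, all running averages are negative, so $f$ acts as the identity. By (8), each of these rounds costs at least $\delta/8$ in expectation against $I$. The regret is therefore at least $\delta T/32$.

**(b)** Take $k=K-1$, $n=2R$, and mean 0 in the second half. The remaining parameter has mean 1 in the first quarter and $-1$ afterwards.

The first quarter agrees with a stationary instance in which every test pull costs at least $1/2$. So it contains at most $2R$ test pulls in expectation, and (8) applies. For $t\ge T/2$, the remaining parameter has a nonpositive running average, so $I$ leads it by $\delta/4$ as well. Hence $\mathbb E\,\mathrm{Gap}_t(u)\ge\delta/8$ for all $t\ge T/2$. Apply this to the final mixture and to each $p_t$. ∎

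## Appendix F. Proof of Theorem 4

**Step 1: finding nearly unrelated parameters.** Let $p$ attain $N(1/n)$, and write $\ell=\ell_{p,1/n}\le n$. Then

$$
N(1/n)\le1+\int_1^np(\ell\ge u)\,du\le1+\ln n\cdot\max_u\,u\,p(\ell\ge u).
$$

So some $u$ satisfies $u\,p(\ell\ge u)\ge M$, and in particular $u\ge M$. Let $\nu$ be $p$ conditioned on $\{\ell\ge u\}$. For each $i$ in its support, some $h\in\mathcal H$ satisfies

$$
h(i)^2\ge u/n+u\|h\|_p^2\ge M/n+M\|h\|_\nu^2 .
$$

Put $h_i=h/h(i)$. Then $h_i(i)=1$ and $\|h_i\|_\nu^2\le1/M$. By convexity and symmetry, $\delta h_i\in\mathcal H$ whenever $0\le\delta\le\sqrt{M/n}$.

Draw $k=\lceil M/8\rceil$ independent points $x_1,\dots,x_k$ from $\nu$. Keep $x_b$ if $\sum_{a\ne b}h_{x_a}(x_b)^2\le1/4$. This sum has mean at most $1/8$, so each point is kept with probability at least $1/2$. Repeated points are never kept. We obtain a set $A$ of size $m$, with $4\le M/16\le m\le M$, such that

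$$
\sum_{i\in A\setminus\{j\}}h_i(j)^2\le\tfrac14\qquad\text{for all }j\in A. \tag{9}
$$

In particular, $|h_i(j)|\le1/2$ for distinct $i,j\in A$.

**Step 2: identification.** Put $\delta=\frac18\sqrt{m/n}$. Then $\sqrt{M/n}/32\le\delta\le1/8$. Let $P_0$ give mean 0 to all of $A$. Let $P_i$ differ from $P_0$ only by using the means $\delta h_i$ on $A$ during an initial period.

Suppose $A$ is pulled at most $n$ times in that period, in $P_0$-expectation. By (7) and (9),

$$
\frac1m\sum_{i\in A}\mathrm{KL}(P_0\|P_i)\le\frac43\cdot\frac54\cdot\frac{\delta^2n}{m}\le\frac1{32}.
$$

By Pinsker's and Jensen's inequalities, every mixture $w$ computed from the data satisfies

$$
\frac1m\sum_{i\in A}\mathbb E_i\,w(i)\le\frac1m+\frac18\le\frac12. \tag{10}
$$

**(a)** Let the period be the whole horizon. Under $P_i$, parameter $i$ leads by at least $\delta/2$. By (10), the regret averaged over $i$ is at least $\delta T/4$.

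**(b)** Let the period be the first quarter. Give the control mean 1 during it and $-1$ afterwards. During that quarter, $P_0$ agrees with a stationary instance in which each pull of $A$ costs 1. So (10) applies.

For $t\ge T/2$, parameter $i$ leads all others by at least $\delta/8$ under $P_i$. The expected gap, averaged over $i$, is therefore at least $\delta/16$ at each such time. Both claims follow. ∎

## Appendix G. Proof of Theorem 5

Put $L=\ln T$, $r=\min\{R,R'\}$ and $\tau=T/2$, and set

$$
a=\frac1{2L},\qquad\kappa=\frac{2L}T,\qquad\delta=\frac1{24L\sqrt r},\qquad b=\delta\tau .
$$

Parameter 1 always returns 0. Under $P_\pm$, parameter 2 has mean $-a\pm\delta$ for $t\le\tau$. For $t>\tau$, its mean under both laws is $\kappa g_t\le1/2$, where $g_t=a\tau(1+\kappa)^{\tau-t}$.

Since $\kappa g_t=g_{t-1}-g_t$, the cumulative mean of parameter 2 at time $t\ge\tau$ is $-g_t\pm b$. For large $T$, we have $g_T\le1$.

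Write $x_t=p_t(2)$, and define

$$
X=\frac1T\sum_{t>\tau:\ g_t>2b}g_tx_t,\qquad U=\frac1T\sum_{t>\tau:\ g_t\le2b}x_t\in[0,1].
$$

**Running-average regret against parameter 1.** Under $P_-$, the running average of parameter 2 is always negative, and it is at most $-b/T$ after time $\tau$. Hence

$$
b\,\mathbb E_-U\le R .
$$

Under $P_+$, it is negative up to time $\tau$. It is at most $-g_t/(2T)$ in the rounds counted by $X$, and at most $2b/T$ in those counted by $U$. Hence

$$
\mathbb E_+X\le2R+4b\,\mathbb E_+U .
$$

**Classical regret against parameter 2.** Under $P_+$, parameter 2 earns at least $b-1$. The learner earns at most $2L\,\mathbb E_+(X+2bU)$. Therefore

$$
b-1\le R'+4LR+12Lb\,\mathbb E_+U. \tag{11}
$$

**Change of measure.** The first half of $P_+$ agrees with a stationary instance whose gap is at least $a/2$. On that instance the two regrets coincide. So parameter 2 is pulled at most $4Lr$ times in expectation during the first half. By (7), $\mathrm{KL}(P_+\|P_-)\le22\delta^2Lr$. The Donsker–Varadhan inequality gives

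$$
\mathbb E_+U\le\mathrm{KL}(P_+\|P_-)+\ln\mathbb E_-e^U\le22\delta^2Lr+2R/b .
$$

Substitute this into (11). Since $264\,\delta^2L^2r<1/2$, we get

$$
b/2\le1+R'+28LR\le30L\max\{R,R'\}.
$$

The theorem follows from $b=T/(48L\sqrt r)$. ∎

## Appendix H. Proof of Theorem 6

Parameter 1 always returns 0. Let $S_t$ be the cumulative mean of parameter 2, and let $\hat S_t$ be its importance-weighted estimate. Put

$$
\Lambda_t=\sum_{s\le t}S_s/s,\qquad \hat\Lambda_t=\sum_{s\le t}\hat S_s/s .
$$

PASTO runs exponential weights on the estimated running averages. It therefore plays parameter 2 with probability

$$
x_t=\frac{1-\epsilon_t}{1+\exp(-\hat\Lambda_{t-1}/\sqrt T)}+\frac{\epsilon_t}2 .
$$

Its regret against parameter 1 is $-\sum_tx_tS_t/t$. Constants below may depend on $G$ and $b$.

**The instance.** Fix $a\in(2/3,1)$ with $3a/4>b$. Set $n=\lfloor T^a\rfloor$ and $B=(n\ln T)^{3/4}$. For $t\le n$, parameter 2 returns $\pm1$ with mean $S_t-S_{t-1}$, where

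$$
S_t=\max\big\{-t,\ \min\{t-n/5,\ h,\ n-n^{3/4}-t\}\big\}.
$$

After time $n$ it returns exactly 0. Thus $S_t=-n^{3/4}$ and $\hat S_t=\hat S_n$ for all $t\ge n$.

For $h=0$, we have $\Lambda_n\le-\lfloor n/10\rfloor$. For $h=n$, the negative terms of $\Lambda_n$ total at most $n/5+o(n)$ in size. The positive terms total

$$
(1+o(1))\,n\int_{1/5}^1\frac{\min\{u-1/5,\,1-u\}}u\,du>n/4 .
$$

By continuity we can choose $h$ so that $\Lambda_n=-B$.

Now $\Lambda_t=-t$ up to time $n/10$, and it continues to decrease up to $n/5$. It is then nondecreasing up to $n-n^{3/4}$, and finally drops by $O(\sqrt n)$. Hence $\Lambda_t\le-B+O(\sqrt n)$ for $B\le t\le n$.

**Up to time $n$.** The increments of the martingale $\hat S_t-S_t$ have size and conditional variance $O(\sqrt t)$. By Freedman's inequality, there is an event $E$ of probability at least $1-1/T$ on which

$$
|\hat S_t-S_t|=O\big(t^{3/4}\sqrt{\ln T}+\sqrt t\ln T\big)\qquad\text{for all }t\le n .
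$$

On $E$, we have $|\hat\Lambda_t-\Lambda_t|=o(B)$ for $t\le n$. Clipping $\hat S_t/t$ at $G\ge2$ affects only the first $O(\ln^2T)$ rounds on $E$, so it preserves this bound.

Since $B/\sqrt T$ grows polynomially, on $E$ we have $x_t=\epsilon_t/2+O(1/T)$ for $B+1\le t\le n$. This has two consequences.

1. The rounds with $S_t>0$ contribute at least $-O(\sqrt n)$ to the expected regret. All other rounds contribute a nonnegative amount.
2. On $E$, the predictable variance of $\hat S_n-S_n$ is $(1+o(1))\frac4{3G}n^{3/2}$, and its increments are $o(n^{3/4})$. By the martingale central limit theorem, $\Pr(\hat S_n\ge n^{3/4})$ is bounded away from zero.

**After time $n$.** On $E\cap\{\hat S_n\ge n^{3/4}\}$, for large $T$ and all $t\ge\sqrt{nT}$,

$$
\hat\Lambda_t\ge-2B+n^{3/4}\ln\frac{t+1}{n+1}\ge0 .
$$

From then on $x_t\ge1/2$, and round $t$ costs at least $n^{3/4}/(2t)$. The expected regret is therefore $\Omega(n^{3/4}\ln T)$, which exceeds $T^b$ for large $T$. ∎
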